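\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\def\pin{p_{in}}
\def\pout{p_{out}}

\title{Block Models, Personalized PageRank, and Jensen's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Personalized PageRank scores a node by adding up the probabilities that random walks of different lengths land on it, with geometrically decaying weights. Kloumann, Ugander and Kleinberg explained these weights by showing that, in a dense symmetric stochastic block model, they asymptotically give the direction between the centroids of the seed community and its complement. We give a short proof of their theorem, including its general form for any number of blocks. Jensen's inequality bounds from below the probability that two walks follow two prescribed routes. These lower bounds already sum to almost one, and concentration follows. The argument needs no tail bound for degrees, no union bound over nodes, no propagation of errors from step to step, and no random matrix estimate. For the uniform random walk it also extends the theorem to sparse models whose expected degrees diverge arbitrarily slowly.
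\end{abstract}

\section{Introduction}

A common way to find a community in a network is to start random walks from a few known members and see where they go. Writing $r_k^v$ for the probability of landing on node $v$ after $k$ steps, one ranks the nodes by a score $\sum_k w_k r_k^v$. Personalized PageRank \cite{page} is the choice $w_k=\alpha^k$.

Kloumann, Ugander and Kleinberg \cite{kuk} derived this choice from the stochastic block model \cite{holland}. They averaged the vectors $(r_1^v,\dots,r_K^v)$ over the seed community and over its complement, and took the difference of the two centroids as the weight vector. Their main theorem, Propositions 1 and 2 of \cite{kuk}, says that in a dense block model this random vector concentrates on one given by a linear recurrence. For identical blocks the limit is proportional to $(\alpha,\dots,\alpha^K)$.

The substance of the theorem is the concentration. The original proof applies a Chernoff bound to the number of neighbors of each node in each block, and takes a union bound over all of them. It then carries upper and lower estimates on walk counts through an induction on $k$, and finally passes to ratios. Later work has broadened the result, again by controlling a typical graph as a whole. Chen, Zhang and Rohe \cite{czr} treat degree-corrected models through entrywise concentration of the landing probabilities, and Chien, Li and Milenkovic \cite{clm} adapt the original approach to hypergraphs. Avrachenkov, Kadavankandy and Litvak \cite{akl} and Li, Chien and Milenkovic \cite{lcm} compare entire PageRank or landing probability vectors with their mean-field values by spectral estimates, for expected degrees $\omega(\log n)$.

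Is it necessary to know what a typical graph looks like in order to locate two centroids? Our observation is that it is not. Fix two routes of length $k$ and condition on their edges being present. This raises each expected degree by at most $2k$. By Jensen's inequality, two walks on the random graph then follow these routes with probability at least $1-4k^2/d$ times the mean-field probability, where $d$ is the least expected degree. No matching upper bound is needed, because both laws have total mass one. And two walks are exactly what it takes to compute a mean square error. This is the entire probabilistic argument. It makes no distinction between directed and undirected graphs, or between routes that revisit nodes and routes that do not.

The ingredients have precedents. Computing moments by running several walks on one random graph is standard in the study of mixing times \cite{bcs,bp}. The closest calculation we know is that of Bianchi, Passuello and Quattropani \cite[Lemma 7]{bpq}, who evaluate the averaged probability of cycle-free routes in a directed block model, using the independence of out-degrees. Jensen's inequality is applied to one inverse degree, conditioned on one edge, in the proof of a \emph{non}-concentration result in \cite[Theorem 3]{akl}. That a one-sided pointwise bound makes two probability laws close is the principle behind separation distance \cite{ad}. What we add is the observation that these ideas together prove the theorem of \cite{kuk} outright. No result from any of these papers is used below.

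\section{Landing Probabilities in Stochastic Block Models}

The \emph{stochastic block model} (SBM) $G(n,\pi,P)$ has node set $V=V_1\cup\dots\cup V_C$, with disjoint blocks of sizes $n_i=\pi_i n>0$. An edge leads from $u\in V_j$ to $v\in V_i$ with probability $p(u,v)=p_{ij}>0$; this order of indices matches the recurrences of \cite{kuk}. Distinct edges are independent, self-loops are allowed, and the graph may be directed or undirected (with $P$ symmetric). Let $M_{uv}$ be the indicator of the edge from $u$ to $v$, and let $D_u=\sum_v M_{uv}$ and $\bar D_u=\E D_u$. On $V_j$ the expected degree $\bar D_u$ equals $d_j=\sum_i n_ip_{ij}$. We put $d=\min_j d_j$.

Walks start from a fixed distribution $\rho$ on $V$, for instance a single seed node. A \emph{route} of length $k$ is any sequence $\gamma=(v_0,\dots,v_k)\in V^{k+1}$, and we write
\[
M(\gamma)=\prod_{t<k}M_{v_tv_{t+1}},\qquad p(\gamma)=\prod_{t<k}p(v_t,v_{t+1}).
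\]

\subsection*{Random walks and walk counts}

In \cite{kuk} landing probabilities are introduced through the uniform random walk, but the proofs compute them as normalized walk counts. These are different quantities, as noted in \cite{akl}, and we prove the theorem for both. Each is given by a random law $\mu$ on routes of length $k$, which has a deterministic \emph{mean-field} counterpart $\bar\mu$:
\begin{align*}
\text{random walk:}&& \mu(\gamma)&=\frac{\rho(v_0)M(\gamma)}{D_{v_0}\cdots D_{v_{k-1}}},
&\bar\mu(\gamma)&=\frac{\rho(v_0)p(\gamma)}{\bar D_{v_0}\cdots \bar D_{v_{k-1}}};\\
\text{walk counts:}&& \mu(\gamma)&=\frac{\rho(v_0)M(\gamma)}{Z},
&\bar\mu(\gamma)&=\frac{\rho(v_0)p(\gamma)}{\bar Z}.
\end{align*}
Here $Z$ and $\bar Z$ are the sums of the respective numerators over all routes. So that $\mu$ always has total mass one, a random walk at a node of degree zero stays put, and when $Z=0$ we take $\mu$ to be any fixed law. We use the formulas for $\mu$ only when their numerators are positive, where these conventions have no effect.

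The \emph{landing probability} $r_k^v$ is the $\mu$-probability that $v_k=v$. We write $r_k(U)=\sum_{v\in U}r_k^v$, and define $\bar r_k(U)$ from $\bar\mu$ in the same way. Up to normalization, $\bar\mu(\gamma)$ is $\rho(v_0)$ times one factor for each step. The factors for the steps from a given node of $V_j$ into $V_i$ add up to
\[
R_{ij}=n_ip_{ij}/d_j\quad\text{(random walk)},\qquad R_{ij}=n_ip_{ij}\quad\text{(walk counts)}.
\]
Summing over routes therefore gives
\begin{equation}\label{eq:rec}
\bar r_k(V_i)=\frac{x_{ik}}{\sum_j x_{jk}},\qquad\text{where}\quad
x_{ik}=\sum_{j=1}^C R_{ij}x_{j,k-1},\quad x_{i0}=\rho(V_i).
\end{equation}
When all the $d_j$ are equal, the two matrices $R$ are proportional and give the same $\bar r_k(V_i)$.

\subsection*{Geometric discriminant weights}

Partition $\{1,\dots,C\}$ into nonempty classes $S$ and $T$. Let $V_S$ and $V_T$ be the corresponding unions of blocks, of sizes $n_S$ and $n_T$. The \emph{geometric discriminant weight vector} $\hat w=(\hat w_1,\dots,\hat w_K)$ is the difference of the two class centroids:
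\[
\hat w_k=\frac{r_k(V_S)}{n_S}-\frac{r_k(V_T)}{n_T}.
\]

\subsection{The PageRank Weights: Two Identical Communities}

We start with two blocks, where the connection to PageRank is easiest to see. Both propositions are numbered as in \cite{kuk}, and both hold for random walks and for walk counts.

\begin{proposition}\label{p:1}
Consider two blocks of size $N=n/2$, with $p_{11}=p_{22}=\pin>0$ and $p_{12}=p_{21}=\pout>0$ fixed. Let $S=\{1\}$, $T=\{2\}$ and $\rho(V_1)=1$, and fix $K$. For any $\epsilon,\delta>0$ and all sufficiently large $n$, we have $\|N\hat w-N\Psi\|_1\le\epsilon$ with probability at least $1-\delta$, where:

(a) $\Psi_k=\frac1N\cdot\frac{A_k-B_k}{A_k+B_k}$, with $A_0=1$, $B_0=0$ and
\[
A_k=N(\pin A_{k-1}+\pout B_{k-1}),\qquad B_k=N(\pout A_{k-1}+\pin B_{k-1}).
\]

(b) $N\Psi_k=\alpha^k$, the personalized PageRank weight for $\alpha=\dfrac{\pin-\pout}{\pin+\pout}$.
\end{proposition}

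One lemma serves for this proposition and for the general case.

\begin{lemma}[\bf Concentration]\label{l:1}
For every $k\ge1$ and every fixed $U\subseteq V$,
\[
\E\big[(r_k(U)-\bar r_k(U))^2\big]\le\eta_k,\qquad\text{where}\quad
\eta_k=\begin{cases}4k^2/d&\text{for the random walk,}\\[2pt]
10k^2n^{k-1}/d^k&\text{for walk counts.}\end{cases}
\]
\end{lemma}

The lemma is proved in Appendix A. Since $d\le n$, the bound $\eta_k$ increases with $k$. Since $d\ge n\min_{i,j}p_{ij}$, it is $O(1/n)$ when $P$ and $k$ are fixed.

\begin{proof}[Proof (of Proposition 1)]
Here $d_1=d_2$, so \eqref{eq:rec} gives $\bar r_k(V_1)=A_k/(A_k+B_k)$ under either definition. Thus $N\Psi_k=2\bar r_k(V_1)-1$, while $N\hat w_k=2r_k(V_1)-1$. By Lemma~\ref{l:1} we have $\E|N\hat w_k-N\Psi_k|\le2\sqrt{\eta_k}$, and Markov's inequality gives
\begin{equation}\label{eq:rate}
\Pr\big(\|N\hat w-N\Psi\|_1>\epsilon\big)\le\frac{2K\sqrt{\eta_K}}{\epsilon}\longrightarrow0 .
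\end{equation}
For (b), adding and subtracting the two recurrences yields $A_k\pm B_k=N^k(\pin\pm\pout)^k$.
\end{proof}

The authors of \cite{kuk} leave open whether the result survives in sparse models. Lemma~\ref{l:1} does not require $P$ to be fixed, and for the random walk the bound in \eqref{eq:rate} equals $4K^2/(\epsilon\sqrt d)$. So for the random walk the proposition holds whenever $d\to\infty$, however slowly, and one may even let $K=o(d^{1/4})$.

It does not extend to bounded expected degrees. If $\pin=a/N$ and $\pout=b/N$ with $a,b>0$ fixed, a single seed has degree one with probability tending to $(a+b)e^{-(a+b)}$. On that event $N\hat w_1=\pm1$, whereas $\alpha=(a-b)/(a+b)$ is a constant in $(-1,1)$.

\subsection{The PageRank Weights: $C$ Blocks}

Lemma~\ref{l:1} does not depend on the number of blocks, so the general statement needs only some further algebra, which we give in Appendix B.

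\begin{proposition}\label{p:2}
Fix $C$, $\pi$, $P$ (with all $p_{ij}>0$), the classes $S,T$, and $K$. For any $\epsilon,\delta>0$ and all sufficiently large $n$, we have $\|n_S\hat w-n_S\Psi\|_1\le\epsilon$ with probability at least $1-\delta$, where:

(a) $\Psi$ is given in terms of the $C$-dimensional linear recurrence \eqref{eq:rec} by
\[
\Psi_k=\frac1{f_k+g_k}\left(\frac{f_k}{n_S}-\frac{g_k}{n_T}\right),\qquad
f_k=\sum_{i\in S}x_{ik},\quad g_k=\sum_{i\in T}x_{ik}.
\]

(b) Suppose that, for all $I,J\in\{S,T\}$, the sum $\sum_{i\in I}n_ip_{ij}$ is the same for every $j\in J$. Then $(f_k,g_k)$ obeys a $2$-dimensional linear homogeneous recurrence with a diagonalizable matrix, which gives $\Psi$ in closed form.

(c) Suppose that the blocks are identical, meaning that $n_i=n/C$, $p_{ii}=\pin$, and $p_{ij}=\pout$ for $i\ne j$. If the seeds lie in the in-class, so that $\rho(V_S)=1$, then
\[
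n_S\Psi_k=\alpha^k,\qquad \alpha=\frac{\pin-\pout}{C\pout+(\pin-\pout)} .
\]
\end{proposition}

For walk counts the recurrence in (a) is $x_{ik}=\sum_j n_ip_{ij}x_{j,k-1}$, exactly as in \cite{kuk}. For the random walk, the division by $d_j$ cannot in general be omitted. For example, take two equal blocks with $p_{11}=3/4$ and $p_{12}=p_{21}=p_{22}=1/4$, with $S=\{1\}$ and the seed in $V_1$. By (a), $n_S\hat w_2$ tends in probability to $3/7$ for walk counts and to $3/8$ for the random walk. The two limits agree whenever the expected degrees are equal, and in particular in (c).

\section{Discussion}

The link between block models and personalized PageRank rests on one fact: forcing a few edges into the graph barely changes the expected values of the denominators in $\mu$. Convexity turns this into a lower bound on the probability of a pair of routes, and normalization turns the lower bound into concentration. The blocks matter only when the mean-field walk is evaluated.

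The method has limits. Its failure probability decays polynomially in $n$. This is all that the propositions require, but Chernoff bounds give exponential decay in dense graphs. It is also too coarse to describe the scores of individual nodes, which \cite{akl,czr,lcm} study. Can a similar argument reach the covariances that enter the Fisherian discriminants of \cite{kuk}? And can it be made to cover walk counts for all diverging degrees, as it does the random walk?

\appendix

\section{Proof of the Concentration Bound}

\subsection{Proof of Lemma 1}

\begin{proof}
We show that any two routes $\gamma=(v_0,\dots,v_k)$ and $\gamma'=(v'_0,\dots,v'_k)$ satisfy
\begin{equation}\label{eq:lower}
\Delta(\gamma,\gamma'):=\E[\mu(\gamma)\mu(\gamma')]-(1-\eta_k)\,\bar\mu(\gamma)\bar\mu(\gamma')\ \ge\ 0 .
\end{equation}
This implies the lemma. Indeed, $\mu$ and $\bar\mu$ have total mass one, so $\sum_{\gamma,\gamma'}\Delta(\gamma,\gamma')=\eta_k$. The function $h(\gamma)=\mathbf 1\{v_k\in U\}-\bar r_k(U)$ satisfies $|h|\le1$ and $\sum_\gamma\bar\mu(\gamma)h(\gamma)=0$. Hence
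\[
\E\big[(r_k(U)-\bar r_k(U))^2\big]
=\E\Big[\Big(\sum_\gamma\mu(\gamma)h(\gamma)\Big)^2\Big]
=\sum_{\gamma,\gamma'}\Delta(\gamma,\gamma')h(\gamma)h(\gamma')\le\eta_k .
\]

In proving \eqref{eq:lower} we may assume $\rho(v_0)\rho(v_0')>0$, since otherwise $\bar\mu(\gamma)\bar\mu(\gamma')=0$. Let $F$ be the event that all edges of $\gamma$ and $\gamma'$ are present. Then
\[
\Pr(F)\ge p(\gamma)p(\gamma')>0,
\]
because an edge used several times contributes only one factor to $\Pr(F)$. We apply Jensen's inequality, conditionally on $F$, to the function $1/(y_1\cdots y_m)=\exp(-\sum_t\log y_t)$, which is convex for positive $y_1,\dots,y_m$. We also use $(1+x)^{-m}\ge1-mx$ for $x\ge0$.

\emph{Random walk.} Conditioning on $F$ forces at most $2k$ edges and leaves the law of the others unchanged. So $\E[D_u\mid F]\le\bar D_u+2k\le(1+2k/d)\bar D_u$ for every node $u$. On $F$ the $2k$ degrees in the next display are positive, and
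\begin{align*}
\E[\mu(\gamma)\mu(\gamma')]
&\ge\rho(v_0)\rho(v_0')\Pr(F)\;\E\Big[\prod_{t<k}\frac1{D_{v_t}D_{v'_t}}\,\Big|\,F\Big]
\ge\frac{\rho(v_0)\rho(v_0')\,p(\gamma)p(\gamma')}{\prod_{t<k}\E[D_{v_t}\mid F]\,\E[D_{v'_t}\mid F]}\\
&\ge\frac{\bar\mu(\gamma)\bar\mu(\gamma')}{(1+2k/d)^{2k}}
\ge(1-\eta_k)\,\bar\mu(\gamma)\bar\mu(\gamma').
\end{align*}

\emph{Walk counts.} Only the denominator is different. Call a route $\zeta=(u_0,\dots,u_k)$ \emph{fresh} if each $u_t$ with $t\ge1$ differs from $u_0,\dots,u_{t-1}$ and from all nodes of $\gamma$ and $\gamma'$. A fresh route has $k$ distinct edges, none forced by $F$, so $\E[M(\zeta)\mid F]=p(\zeta)$. Freshness excludes at most $3k+2\le5k$ nodes at each of $k$ positions, so at most $5k^2n^{k-1}$ routes from a given $u_0$ are not fresh. Also $\bar Z\ge d^k$, since $\sum_v p(u,v)\ge d$ for every $u$. Therefore
\[
\E[Z\mid F]\le\bar Z+5k^2n^{k-1}\le(1+\eta_k/2)\bar Z .
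\]
On $F$ we have $Z\ge\rho(v_0)>0$, and as before
\[
\E[\mu(\gamma)\mu(\gamma')]
\ge\frac{\rho(v_0)\rho(v_0')\,p(\gamma)p(\gamma')}{\E[Z\mid F]^2}
\ge\frac{\bar\mu(\gamma)\bar\mu(\gamma')}{(1+\eta_k/2)^2}
\ge(1-\eta_k)\,\bar\mu(\gamma)\bar\mu(\gamma').\qedhere
\]
\end{proof}

\section{Proof for the $C$-Block Case}

\subsection{Proof of Proposition 2}

\begin{proof}
(a) By \eqref{eq:rec}, $\bar r_k(V_S)=f_k/(f_k+g_k)$. The masses of $V_S$ and $V_T$ sum to one, so
\begin{equation}\label{eq:affine}
n_S\hat w_k=\frac{n\,r_k(V_S)-n_S}{n_T},\qquad n_S\Psi_k=\frac{n\,\bar r_k(V_S)-n_S}{n_T}.
\end{equation}
The ratio $n/n_T$ is fixed. Lemma~\ref{l:1} with $U=V_S$ and Markov's inequality give
\[
\Pr\big(\|n_S\hat w-n_S\Psi\|_1>\epsilon\big)\le\frac{n}{n_T}\cdot\frac{K\sqrt{\eta_K}}{\epsilon}\longrightarrow0 .
\]

(b) The hypothesis makes $d_j$ constant on $S$ and constant on $T$. So for either choice of $R$, the sum $Q_{IJ}=\sum_{i\in I}R_{ij}$ does not depend on $j\in J$. Summing the recurrence \eqref{eq:rec} over $i\in S$ and over $i\in T$ gives
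\[
\begin{pmatrix}f_k\\ g_k\end{pmatrix}=Q\begin{pmatrix}f_{k-1}\\ g_{k-1}\end{pmatrix}=Q^k\begin{pmatrix}f_0\\ g_0\end{pmatrix},
\qquad Q=\begin{pmatrix}Q_{SS}&Q_{ST}\\ Q_{TS}&Q_{TT}\end{pmatrix}.
\]
The eigenvalues $\lambda_\pm=\frac12\big(Q_{SS}+Q_{TT}\pm\sqrt{(Q_{SS}-Q_{TT})^2+4Q_{ST}Q_{TS}}\big)$ are distinct, because $Q_{ST}Q_{TS}>0$. Thus $Q$ is diagonalizable, and the closed form is
\[
Q^k=\frac{\lambda_+^k(Q-\lambda_-\Id)-\lambda_-^k(Q-\lambda_+\Id)}{\lambda_+-\lambda_-},
\]
as one sees by applying both sides to the two eigenvectors.

(c) Let $\Pi$ be the $C\times C$ matrix with all entries $1/C$. Either choice of $R$ is a positive multiple of $\alpha\,\Id+(1-\alpha)\Pi$. Since $\Pi^2=\Pi$, the $k$th power of this matrix is $\alpha^k\,\Id+(1-\alpha^k)\Pi$, whose columns sum to one. With $\rho(V_S)=1$, equation \eqref{eq:rec} now gives $\bar r_k(V_S)=\alpha^k+(1-\alpha^k)\,n_S/n$, and \eqref{eq:affine} gives $n_S\Psi_k=\alpha^k$.
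\end{proof}

\end{document}
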